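\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\jac}{\mathsf{j}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Exact stability and blow-up exponents in classes of generalized analytic functions with integrable conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational solutions of the planar conductivity equation when the scalar conductivity $\sigma$ is only required to satisfy $\sigma,1/\sigma\in L^1$. We prove that limits of the normalized logarithmic moduli of the associated generalized analytic functions are subharmonic in the ordinary sense, or identically $-\infty$, and that every subharmonic function is locally such a limit. On a finitely connected Lipschitz domain, this determines the optimal error of recovery from Cauchy data on finitely many arcs and exact values at interior points. Away from the boundary and from those points, and up to a subexponential factor, the error is given by the classical harmonic measure and Green function. For bounded data that solve the equation near the accessible boundary, we also find the exact approximation and blow-up exponents of the bounded extremal problem with interpolation conditions, posed in energy norms. None of these formulas involves $\sigma$. The subexponential loss is unavoidable even for a conductivity with two values, and integrability cannot be weakened to $L^p$ with $p<1$.
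\end{abstract}

\section{Introduction}

A stationary potential in a planar conductor $\Omega$ can often be measured, together with its current, on only a part $I$ of the boundary. To find it elsewhere one has to solve the Cauchy problem
\begin{equation}\label{eq:cauchy}
\begin{cases}
\nabla\cdot(\sigma\nabla u)=0 & \text{in }\Omega,\\
u=u_0,\quad \sigma\partial_n u=w_0 & \text{on } I .
\end{cases}
\end{equation}
This problem is ill-posed, and an a priori bound on $u$ is needed to stabilize it. Two quantitative questions then arise. How accurately do data of precision $\varepsilon$ determine the solution? And how large must a solution be in order to fit incompatible data to a given precision?

For $\sigma\equiv1$ on the disk, both questions belong to the theory of bounded extremal problems in Hardy spaces \cite{BL,BGLP}. Baratchart, Leblond and Ponomarev \cite{BLP} added interpolation conditions at interior points, and studied the approximation error and the growth of the solution in terms of a Lagrange parameter. They ended by asking how the number and position of the points affect the outcome, and by proposing an extension to generalized analytic functions and annular domains. Their method multiplies analytic functions by Blaschke products and quenching functions. For non-constant $\sigma$, products of solutions are no longer solutions.

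When $\log\sigma\in W^{1,p}$ with $p>2$, the similarity principle \cite{Bers} provides a substitute: each solution is comparable in modulus to a holomorphic function. It underlies the Hardy space theory of \cite{BLRR,FLPS}, and it persists with an unbounded factor for $p=2$ \cite{BBC}. These classes exclude jumps across interfaces. For a measurable $\sigma$ bounded above and below, a solution is a holomorphic function of a quasiconformal map \cite{BN}, and H\"older stability follows \cite{AR,AE,ARRV}. However, the map depends on the solution, so the resulting exponent depends on the ellipticity constant. To our knowledge the best exponent was not known in this class. Its value matters in practice, since it limits the convergence rate of numerical methods; see \cite{BNO} for the Laplacian.

We show that the exponents are exactly those of holomorphic functions, for every scalar conductivity with $\sigma,1/\sigma\in L^1$. Let $v$ be a stream function of a variational solution $u$, and put $f=u+iv$. Our main result, Theorems \ref{thm:main} and \ref{thm:converse}, says that locally the nontrivial limits of
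\[
L_n^{-1}\log|f_n|,\qquad L_n\to\infty,
\]
for sequences on which these functions are bounded above, are precisely the subharmonic functions. Moreover, the zeros of $f_n$ are distributed according to the Riesz measure of the limit.

Now let $\Omega$ be a finitely connected Lipschitz domain and $I$ a finite union of arcs. Write $\omega$ for the harmonic measure of $I$ and $G$ for the Green function, both for the \emph{Laplacian}. Suppose that $f$ has energy norm at most one, is known to precision $\varepsilon$ on $I$, and is known exactly at $z_1,\dots,z_N$. Pointwise values make sense at almost every point, and we consider only such points. Then the optimal error at a point $z$ away from $\partial\Omega$ and from the $z_j$ is
\begin{equation}\label{eq:intro}
\varepsilon^{\omega(z)}\prod_{j=1}^N e^{-G(z,z_j)}\cdot e^{o(\log(1/\varepsilon)+N)}
\end{equation}
(Theorem \ref{thm:recovery}). For bounded data that solve the equation near $\bar I$, the error of best approximation by interpolating solutions of norm at most $M$ decays with the exact exponent $(1-\beta_*)/\beta_*$. Here $\{\omega>\beta_*\}$ is the largest level domain to which the data continue consistently with the interior values (Theorem \ref{thm:bep}). For holomorphic functions, statements of the last kind go back to Walsh \cite{Walsh}.

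The closest earlier result is the theorem of Astala and P\"aiv\"arinta \cite{AP} that their zero-free solutions $e^{ik\varphi(z,k)}$ satisfy $\varphi(z,k)\to z$ as $k\to\infty$. It was extended in \cite{ALP} to certain degenerate conductivities under exponential-type integrability conditions. Theorem \ref{thm:main} extends this phenomenon to arbitrary solutions and to the class $L^1$, by a different argument. For a constant $s>0$, the function $u+iv/s$ is nearly holomorphic on the set where $\sigma$ is close to $s$, while its logarithm differs from that of $f$ by a bounded function. The normalized limit is therefore the same for all $s$, and it inherits the Cauchy--Riemann equations almost everywhere.

Section \ref{sec:back} sets up the class of solutions. Section \ref{sec:main} proves that the limits are subharmonic, and Section \ref{sec:rat} proves the converse by constructing solutions with prescribed zeros and poles. Section \ref{sec:stab} contains \eqref{eq:intro}, a three circles theorem and a Carleman estimate. The extremal problem is treated in Section \ref{sec:bep}. Section \ref{sec:ex} shows by examples what cannot be improved, and Section \ref{sec:concl} concludes.

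\section{Background in generalized analytic functions}\label{sec:back}

Let $\sigma$ be a positive measurable function on a domain $\Omega\subset\C$. Our standing assumption is
\[
\kappa:=\sigma+1/\sigma\in L^1_\loc(\Omega).
\]
Suprema and oscillations of measurable functions are essential ones. We write $\nabla^\perp u=(-\partial_yu,\partial_xu)$, and refer to \cite{Ransford} for classical potential theory.

Let $\W_\loc(\Omega)$ be the real vector space of all $f=u+iv\in W^{1,1}_\loc(\Omega)$ with the following two properties. The function $\sigma|\nabla u|^2+\sigma^{-1}|\nabla v|^2$ is locally integrable. On each relatively compact open subset, $u$ is a limit of smooth functions in the norm $\|u\|_{L^1}+\|\sigma^{1/2}\nabla u\|_{L^2}$. The second property is what we mean by ``variational''. It is automatic for bounded $\kappa$, but not in general \cite{Zhikov}. Truncating $u$ and using a partition of unity, one sees that it is a local property, and that the locally bounded elements of $\W_\loc$ can be multiplied by real smooth functions.

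We put
\[
Df:=\sigma^{-1/2}\nabla v-\sigma^{1/2}\nabla^\perp u
\]
and call $f\in\W_\loc(\Omega)$ \emph{$\sigma$-analytic} if $Df=0$. This is the conjugate Beltrami equation $\bar\partial f=\frac{1-\sigma}{1+\sigma}\overline{\partial f}$. A \emph{potential} is a real $u\in\W_\loc(\Omega)$ with $\nabla\cdot(\sigma\nabla u)=0$ in the sense of distributions. On a simply connected domain, the potentials are the real parts of the $\sigma$-analytic functions. The Jacobian $\jac_f$ of a $\sigma$-analytic function satisfies
\begin{equation}\label{eq:jac}
\jac_f=\sigma|\nabla u|^2,\qquad |\nabla f|^2=\kappa\,\jac_f .
\end{equation}

The next proposition uses standard ideas from the theory of mappings of finite distortion \cite{HK}. Local boundedness of potentials in our class is known \cite{BS}.

\begin{prop}\label{prop:stokes}
Let $f$ be $\sigma$-analytic in $\Omega$ and let $\eta\in C_c^\infty(\Omega)$ be real. Then $f$ is locally bounded, and for every smooth $1$-form $\alpha$ on $\C$,
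\begin{equation}\label{eq:stokes}
\int\eta\,f^*d\alpha=-\int d\eta\wedge f^*\alpha .
\end{equation}
For almost every $t>0$, the set $B=\{\eta>t\}$ is \emph{admissible} in the following sense. Its boundary is smooth, the trace of $f$ on $\partial B$ is absolutely continuous, $\int_Bf^*d\alpha=\int_{\partial B}f^*\alpha$ for all $\alpha$, and
\begin{equation}\label{eq:degree}
\int_B\rho(f)\,\jac_f\,dA=\int_\C\rho\,n_B\,dA,\qquad\rho\in C_c(\C),
\end{equation}
where $n_B(w)$ is the winding number of $f|_{\partial B}$ about $w$. On an admissible set, $f$ omits almost everywhere each component of $\C\setminus f(\partial B)$ on which $n_B=0$.
\end{prop}

\begin{proof}
First let $\alpha=P(u,v)\,dv$ with $P$ and $\nabla P$ bounded. Then \eqref{eq:stokes} reads
\[
\int\eta\,P_u(f)\,du\wedge dv=-\int P(f)\,d\eta\wedge dv .
\]
This holds for smooth $u$ and $v$, hence for smooth $u$ and $v\in W^{1,1}_\loc$. If smooth functions $u_k$ approximate $u$ as in the definition of $\W_\loc$, then $du_k\wedge dv\to du\wedge dv$ in $L^1$ by the Cauchy--Schwarz inequality. So the identity holds for $f$.

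Replace $\eta$ by smooth functions of $\eta$ and use the coarea formula. For almost every $t$, this gives Stokes' formula on $B$ for any prescribed countable family of such forms. Take $P(u,v)=\int_{-\infty}^u\rho(s,v)\,ds$, with $\rho$ in a countable dense family of test functions. Green's formula for closed rectifiable curves then yields \eqref{eq:degree}.

If $n_B=0$ on a component $V$ of $\C\setminus f(\partial B)$, then \eqref{eq:degree} and \eqref{eq:jac} give $\nabla f=0$ almost everywhere on $B\cap f^{-1}(V)$. The function $\dist(f,\C\setminus V)$ thus has zero gradient in $B$ and zero trace, so it vanishes. Taking for $V$ the unbounded component shows that $f$ is locally bounded.

Finally, every smooth form is $P\,dv+dQ$, the term $dQ$ contributes nothing to \eqref{eq:stokes}, and the growth of $P$ no longer matters.
\end{proof}

In particular, almost every disk with a given centre and with closure in $\Omega$ is admissible. Also, $f$ maps an admissible set into the convex hull of $f(\partial B)$; we call this the maximum principle. Averaging over radii gives
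\begin{equation}\label{eq:osc}
\osc_{B(a,r)}f\le\frac1r\int_{B(a,2r)}|\nabla f|\le\frac1r\Big(\int_{B(a,2r)}\kappa\Big)^{1/2}\Big(\int_{B(a,2r)}\jac_f\Big)^{1/2}.
\end{equation}
In the other direction, \eqref{eq:stokes} with $\alpha=u\,dv$ and $\eta^2$ in place of $\eta$ gives
\begin{equation}\label{eq:cacc}
\int\eta^2\,\jac_f\le4\int\sigma u^2|\nabla\eta|^2 .
\end{equation}

We call a point $a$ \emph{regular} if $\int_{B(a,r)}\kappa=O(r^2)$ as $r\to0$. Almost every point is regular, and every point is regular when $\kappa$ is bounded. By \eqref{eq:osc}, each $\sigma$-analytic function has an essential limit $f(a)$ at each regular point. Pointwise values are always understood in this way.

We also need a substitute for the Cauchy transform.

\begin{prop}\label{prop:T}
Let $\kappa\in L^1_\loc(\C)$, and let $\mathcal H$ be the closure of $\sigma^{1/2}\nabla^\perp C_c^\infty(\C)$ in $L^2(\C;\R^2)$. For each $\xi\in L^2(\C;\R^2)$ there is a unique $\T\xi=u+iv\in\W_\loc(\C)$, of mean zero on the unit disk, with $\sigma^{1/2}\nabla^\perp u\in\mathcal H$ and $D\T\xi=\xi$. It satisfies
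\[
\int_\C\sigma|\nabla u|^2+\sigma^{-1}|\nabla v|^2=\|\xi\|_{L^2}^2,\qquad\|\T\xi\|_{L^2(B)}\le C_B\|\xi\|_{L^2}
\]
for every disk $B$.
\end{prop}

\begin{proof}
Since $1/\sigma$ is locally integrable, the elements of $\mathcal H$ have the form $\sigma^{1/2}\nabla^\perp u$ with $u\in\W_\loc(\C)$. A field $\xi\in L^2$ is orthogonal to $\mathcal H$ exactly when the locally integrable field $\sigma^{1/2}\xi$ is curl-free, that is, when $\xi=\sigma^{-1/2}\nabla v$. The decomposition $L^2=\mathcal H\oplus\mathcal H^\perp$ gives everything except the last bound, which follows from the Sobolev--Poincar\'e inequality for $W^{1,1}$.
\end{proof}

\section{A similarity principle at exponential scale}\label{sec:main}

A \emph{zero} of a $\sigma$-analytic function $f$ is a point in no neighbourhood of which $|f|$ is bounded away from $0$. Its multiplicity is the winding number of $f$ about $0$ on almost every small circle centred there. Lemma \ref{lem:zeros} below shows that, for $f\not\equiv0$, the zeros are isolated and the multiplicities are well-defined positive integers. We write $\mathfrak n_f$ for the counting measure of the zeros.

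\begin{thm}\label{thm:main}
Let $\kappa\in L^1_\loc(\Omega)$ and $L_n\to\infty$. Let $f_n$ be $\sigma$-analytic in the domain $\Omega$, and suppose that the functions $\ell_n=L_n^{-1}\log|f_n|$ are locally uniformly bounded above. Then there is a function $U$, subharmonic or identically $-\infty$, such that the following hold along a subsequence.
\begin{enumerate}
\item[(i)] $\ell_n\to U$ locally in measure, and $\limsup_n\sup_K\ell_n\le\max_KU$ for every compact $K\subset\Omega$.
\item[(ii)] If $U\not\equiv-\infty$, then $L_n^{-1}\mathfrak n_{f_n}\to\frac1{2\pi}\Delta U$ vaguely.
\item[(iii)] If $U\not\equiv-\infty$, then $\ell_n\to U$ locally uniformly on every open set where the $f_n$ have no zeros.
\end{enumerate}
\end{thm}

When (i)--(iii) hold, we say that the sequence has \emph{profile} $U$ at speed $L_n$. By a diagonal argument we may work on a relatively compact subdomain. After multiplying $f_n$ by $e^{-CL_n}$, we may then assume that $\ell_n\le0$. The proof occupies the next three subsections.

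\subsection{Compactness}

On the set where $f_n\ne0$, put
\[
\theta_n=L_n^{-1}f_n^*(d\arg w),\qquad q_n=\frac{\jac_{f_n}}{L_n^2|f_n|^2}.
\]
Then $d\ell_n\wedge\theta_n=q_n\,dA$, and $|\nabla\ell_n|^2+|\theta_n|^2=\kappa q_n$ by \eqref{eq:jac}. Let $\psi$ be a smooth real function vanishing near $-\infty$. The form $\psi(L_n^{-1}\log|w|)\,d\arg w$ is smooth on $\C$, so \eqref{eq:stokes} gives
\begin{equation}\label{eq:logstokes}
\int\eta\,\psi'(\ell_n)\,q_n\,dA=-\int\psi(\ell_n)\,d\eta\wedge\theta_n .
\end{equation}

Given $T>0$, choose $\psi$ convex, with $\psi=0$ below $-T-1$ and $\psi'=1$ above $-T$. Then $\psi^2\le(T+1)^2\psi'$ on $(-\infty,0]$. Using $\eta^2$ in \eqref{eq:logstokes} and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:logcacc}
\int_{\{\ell_n>-T\}}\eta^2q_n\le4(T+1)^2\int\kappa|\nabla\eta|^2 .
\end{equation}
Logarithmic estimates of this type are familiar from \cite{MV}. For every measurable subset $A$ of a fixed compact set, it follows that
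\[
\int_{A\cap\{\ell_n>-T\}}\sqrt{\kappa q_n}\le C_T\Big(\int_A\kappa\Big)^{1/2}.
\]
Thus $\nabla\ell_n$ and $\theta_n$, restricted to $\{\ell_n>-T\}$, are locally equi-integrable. By the theorems of Rellich and Dunford--Pettis, a subsequence of $\ell_n$ converges almost everywhere to a function $U$ with values in $[-\infty,0]$. Moreover, for every $T$,
\[
\ell_{n,T}:=\max(\ell_n,-T)\rightharpoonup U_T:=\max(U,-T)\quad\text{weakly in }W^{1,1}_\loc .
\]

\subsection{Freezing the conductivity}

The main point is that, for every smooth $\psi$ vanishing near $-\infty$,
\begin{equation}\label{eq:key}
\gamma_n:=\psi(\ell_n)\frac{\bar\partial f_n}{L_nf_n}\rightharpoonup0\quad\text{weakly in }L^1_\loc .
\end{equation}
Put $\Gamma_n=|\psi(\ell_n)|\sqrt{\kappa q_n}$. Both $\gamma_n$ and $\Gamma_n$ are locally equi-integrable. It is therefore enough to show that $\gamma=0$ whenever $\gamma_n\rightharpoonup\gamma$ and $\Gamma_n\rightharpoonup\Gamma$ along a subsequence.

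Fix a constant $s>0$, and write $w^s=\operatorname{Re}w+i s^{-1}\operatorname{Im}w$. The quotient $w^s/w$ is homogeneous of degree zero and has positive real part. Hence $b(w)=\log(w^s/w)$ is a bounded smooth function on $\C\setminus\{0\}$. Define
\[
\gamma_n^s=\psi(\ell_n)\frac{\bar\partial f_n^s}{L_nf_n^s}.
\]
By the chain rule,
\[
\gamma_n^s-\gamma_n=\frac1{L_n}\bar\partial\big[\psi(\ell_n)\,b(f_n)\big]-\frac{b(f_n)}{L_n}\,\bar\partial\big[\psi(\ell_n)\big].
\]
The first term tends to zero in the sense of distributions, and the second tends to zero in $L^1_\loc$. Since $|\gamma_n^s|\le C_s\Gamma_n$, we conclude that $\gamma_n^s\rightharpoonup\gamma$ weakly in $L^1_\loc$. So the limit does not depend on $s$.

On the other hand, the equation $Df_n=0$ gives
\[
2\bar\partial f_n^s=(1-\sigma/s)(\partial_xu_n+i\partial_yu_n),
\qquad\text{hence}\qquad
|\gamma_n^s|\le|1-\sigma/s|\max(1,s)\,\Gamma_n .
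\]
Let $\delta>0$, and consider the measurable set where $|1-\sigma/s|\max(1,s)\le\delta$. Testing against bounded functions supported in this set shows that $|\gamma|\le\delta\Gamma$ almost everywhere on it. As $s$ runs through the positive rationals, these sets cover $\Omega$. Since $\delta$ is arbitrary, $\gamma=0$, and \eqref{eq:key} is proved.

Up to sign, the components of $\theta_n-*d\ell_n$ are the real and imaginary parts of $2\bar\partial f_n/(L_nf_n)$. So if $\Psi'=\psi$, then \eqref{eq:key} says that $\psi(\ell_n)\theta_n\rightharpoonup *d\,\Psi(U)$. Passing to the limit in \eqref{eq:logstokes}, we obtain
\begin{equation}\label{eq:limit}
\psi'(\ell_n)\,q_n\longrightarrow\Delta\,\Psi(U)\quad\text{in the sense of distributions.}
\end{equation}
The left side is nonnegative when $\psi$ is nondecreasing. Letting $\Psi(t)$ approach $\max(t,-T)$ shows that $\Delta U_T\ge0$. The subharmonic representatives of the $U_T$ decrease with $T$. Their limit, which we take as the representative of $U$, is subharmonic or identically $-\infty$.

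\subsection{Uniform bounds and zeros}

If $\phi$ is absolutely continuous on a circle of length at least $h$, then for every $R>0$,
\[
\max|\phi|\le\frac1h\int|\phi|+Rh+\int(|\phi'|-R)_+ .
\]
Apply this to $\ell_{n,T}-U_T$ and integrate over the radius. By equi-integrability we can choose first $R$ large, then $h$ small, then $n$ large. This gives
\begin{equation}\label{eq:circles}
\int_{r_1}^{r_2}\max_{\partial B(a,r)}|\ell_{n,T}-U_T|\,dr\to0
\end{equation}
whenever $0<r_1<r_2$ and $B(a,r_2)\Subset\Omega$.

Suppose that $U(a)<t$. Then $U<t$ on some disk $B(a,2r)$. The maximum principle and \eqref{eq:circles}, with $-T<t$, give $\limsup_n\sup_{B(a,r)}\ell_n\le t$. A covering argument now proves (i).

\begin{lem}\label{lem:zeros}
Let $f\not\equiv0$ be $\sigma$-analytic in a domain. Then $f\ne0$ almost everywhere, and the zeros of $f$ are isolated and have positive multiplicity. If $B$ is admissible, $\partial B$ contains no zero and $0\notin f(\partial B)$, then $\mathfrak n_f(B)=n_B(0)$.
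\end{lem}

\begin{proof}
Apply what has been proved so far to the constant sequence $f_n=f$. The limit is $0$ almost everywhere on $\{f\ne0\}$ and $-\infty$ almost everywhere on $\{f=0\}$. Being subharmonic, it is identically $0$. Thus $f\neq0$ almost everywhere. By \eqref{eq:circles}, the trace of $f$ is nowhere zero on almost every circle with a given centre.

By \eqref{eq:degree}, winding numbers on admissible sets are nonnegative. By the last assertion of Proposition \ref{prop:stokes}, the winding number about $0$ is at least one on almost every small circle centred at a zero. For disjoint disks $B_1,\dots,B_k\subset B$ bounded by such circles, \eqref{eq:degree} gives $\sum n_{B_i}(0)\le n_B(0)$. Hence the zeros are locally finite in number. If the $B_i$ contain all the zeros in $\bar B$, then $|f|$ is bounded below on the rest of $B$, and \eqref{eq:degree} gives equality. This also shows that multiplicities do not depend on the radius.
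\end{proof}

To prove (ii), fix a centre $a$ and write $B_r=B(a,r)$. By \eqref{eq:circles}, every subsequence has a further subsequence along which $\ell_{n,T}\to U_T$ uniformly on $\partial B_r$, for almost every $r$ and all integers $T$. Since $U\in W^{1,1}_\loc$, for almost every $r$ there is an integer $T$ with $U>2-T$ on $\partial B_r$. For each $T$ fix a nondecreasing $\psi$, equal to $0$ below $-T$ and to $1$ above $1-T$. For almost every $r$ and all large $n$, Lemma \ref{lem:zeros} and Stokes' formula give
\[
\frac{2\pi}{L_n}\mathfrak n_{f_n}(B_r)=\int_{\partial B_r}\psi(\ell_n)\,\theta_n=\int_{B_r}\psi'(\ell_n)\,q_n .
\]
By \eqref{eq:limit}, for almost every $r$ this tends to
\[
\big(\Delta\Psi(U)\big)(B_r)=\int_{\partial B_r}\psi(U)\,\partial_rU=\int_{\partial B_r}\partial_rU=(\Delta U)(B_r).
\]
So the measures $2\pi L_n^{-1}\mathfrak n_{f_n}$ are locally bounded, and each vague limit agrees with $\Delta U$ on almost every disk with any given centre. This proves (ii).

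On an open set free of zeros, $U$ is harmonic by (ii). Also $n_B(0)=0$ for almost all disks $B$ there, so Proposition \ref{prop:stokes} gives $\inf_B|f_n|\ge\min_{\partial B}|f_n|$. Together with \eqref{eq:circles}, this supplies the lower bound that complements (i). Hence (iii) holds, and Theorem \ref{thm:main} is proved. \qed

\subsection{Gradients of potentials}

On a multiply connected domain the stream function need not be single-valued. The duality argument of Section \ref{sec:bep} produces multivalued potentials as well. We therefore need a version of Theorem \ref{thm:main} that involves only gradients.

\begin{thm}\label{thm:fields}
Let $\kappa\in L^1_\loc(\Omega)$ and $L_n\to\infty$. Let $\nabla u_n$ be vector fields on the domain $\Omega$ that are locally gradients of potentials, and suppose that
\[
m_n(A)=\frac1{2L_n}\log\int_A\sigma|\nabla u_n|^2
\]
is bounded above for every compact $A$. Then there is a function $V$, subharmonic or identically $-\infty$, such that along a subsequence
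\begin{equation}\label{eq:ldp}
\limsup_n m_n(K)\le\max_KV,\qquad\liminf_n m_n(O)\ge\sup_OV
\end{equation}
for all compact sets $K$ and open sets $O$ in $\Omega$.
\end{thm}

\begin{proof}
Choose a subsequence along which $m_n(B)$ has a limit $m(B)\in[-\infty,\infty)$ for every disk $B\Subset\Omega$ with rational centre and radius. The function $V(z)=\inf_{B\ni z}m(B)$ is upper semicontinuous, and a covering argument gives \eqref{eq:ldp}. This much does not use the equation.

Suppose that $V$ is neither subharmonic nor identically $-\infty$. Then there are a disk $B\Subset\Omega$ and a polynomial $\varphi$ with $\Delta\varphi<0$, such that $V-\varphi$ is negative on $\partial B$ and positive somewhere in $B$. For small $y\in\C$, the maximum
\[
F(y)=\max_{z\in\bar B}\big(V(z)-\varphi(z-y)\big)
\]
is attained at an interior point $z_y$.

As in the theory of viscosity solutions \cite{JL}, we first arrange that the contact point is not critical. If $\nabla\varphi(z_y-y)=0$ for all small $y$, then $F(y')\ge F(y)-C|y-y'|^2$ for all small $y,y'$, so $F$ is constant near $0$. The inequality $V(z_0)-\varphi(z_0-y)\le F(0)$ then says that $\varphi$ has a local minimum at $z_0$, which is impossible. So, after translating $\varphi$ and adding a constant, we have a point $a$ with
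\[
V\le\varphi\ \text{ near }a,\qquad V(a)=\varphi(a),\qquad\nabla\varphi(a)\ne0 .
\]

Take a small neighbourhood $Q$ of $a$ that is a rectangle in a coordinate system having $\varphi$ as its first coordinate. Choose a regular point $a'\in Q$ with $\varphi(a')<\varphi(a)$. Let $f_n$ be the $\sigma$-analytic function on $Q$ with $\nabla\operatorname{Re}f_n=\nabla u_n$ and $f_n(a')=0$. By \eqref{eq:osc} and Theorem \ref{thm:main}, a subsequence has a profile $U$. By \eqref{eq:cacc}, $V\le U$.

Every $z$ near $a$ can be joined to $a'$ by a path in $Q$ on which $\varphi\le\varphi(z)$. Cover this path by finitely many small disks and add up the estimates \eqref{eq:osc}. In view of \eqref{eq:ldp}, this gives $U(z)\le\varphi(z)$. Thus $U\le\varphi$ near $a$, with equality at $a$. Since $\Delta\varphi<0$, this contradicts the sub-mean inequality.
\end{proof}

\section{Choice of zeros and poles}\label{sec:rat}

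We now construct the functions that replace Blaschke products and quenching functions. In the next two propositions, $\sigma$ is defined on $\C$ and equals $1$ outside a compact set $X$, and $\kappa\in L^1(X)$. Thus $\sigma$-analytic functions are holomorphic outside $X$. For smooth coefficients, the first proposition is part of the theory of Bers \cite{Bers}.

\begin{prop}\label{prop:rational}
Let $a_1,\dots,a_m,b_1,\dots,b_m$ be distinct points, with the $a_j$ regular and the $b_j$ outside $X$. For each $c\in\C$ there is a unique $\sigma$-analytic function $f$ on $\C\setminus\{b_1,\dots,b_m\}$ that has at most simple poles at the $b_j$, vanishes at the $a_j$, and satisfies $f(\infty)=c$. If $c\ne0$, its zeros and poles are exactly these points, and all are simple.
\end{prop}

\begin{proof}
Let $\eta$ be a cutoff equal to $1$ near $b_j$ and supported outside $X$, and let $h=c_j\eta/(z-b_j)$ with $c_j\in\C$. The field $Dh$, computed away from $b_j$, is smooth and compactly supported. So $h-\T Dh$ is $\sigma$-analytic away from $b_j$, with principal part $c_j/(z-b_j)$. It has a finite Dirichlet integral near $\infty$, and is therefore holomorphic there.

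These functions and the constants span a real space of dimension $2m+2$. The elements that vanish at all the $a_j$ form a subspace of dimension at least two.

Now let $f\not\equiv0$ be any function with the stated properties, for some $c$. Apply Lemma \ref{lem:zeros} on a large disk with small disks about the $b_j$ removed. It shows that $f$ has as many zeros as poles on the sphere. It has at least $m$ zeros and at most $m$ poles, so both numbers equal $m$, and $f(\infty)\ne0$. The real-linear map $f\mapsto f(\infty)$ is thus injective, and hence bijective.
\end{proof}

\begin{prop}\label{prop:profile}
Let $f_n$ be functions as in Proposition \ref{prop:rational}, with $|f_n(\infty)|=1$. Suppose that their zeros and poles lie in a fixed bounded set, and that the poles avoid a fixed neighbourhood of $X$. Suppose also that the counting measures of the zeros and of the poles, divided by $L_n\to\infty$, converge weakly to $\mu^+$ and $\mu^-$. Then, in a neighbourhood of $X$, the sequence has the profile
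\[
p(z)=\int\log|z-\zeta|\,d(\mu^+-\mu^-)(\zeta).
\]
\end{prop}

\begin{proof}
Take bounded open sets $X\subset O'\Subset O$ with $\bar O$ at a positive distance from all the poles. Let $R_n$ be the rational function with the same zeros and poles as $f_n$ and with $R_n(\infty)=1$. The functions $p_n=L_n^{-1}\log|R_n|$ tend to $p$ in $L^1_\loc(\C)$ and are uniformly bounded above on $O$. The differences $h_n=\ell_n-p_n$ are harmonic on $\hat\C\setminus X$, where $\hat\C$ is the sphere, and $h_n(\infty)=0$.

Let $t_n$ be the maximum of $h_n$ on $\hat\C\setminus O'$. Then $\ell_n-t_n\le C$ on $O\setminus O'$, and hence on $O$ by the maximum principle. So $h_n-t_n\le C-p_n$ on $O$. By the mean value property, $h_n-t_n$ is locally uniformly bounded above on all of $\hat\C\setminus X$.

Pass to a subsequence. On each component of $\hat\C\setminus X$, the functions $h_n-t_n$ converge locally uniformly to a harmonic function or to $-\infty$. On each component of $O$, Theorem \ref{thm:main} shows that $\ell_n-t_n$ converges to $-\infty$ or to a subharmonic function with the same Riesz measure as $p$. So near every point of the sphere, the limit of $h_n-t_n$ is either harmonic or identically $-\infty$.

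By the choice of $t_n$, the limit is finite somewhere. It is therefore harmonic on the whole sphere, hence constant. Evaluating at $\infty$ shows that the constant is $-\lim t_n$, so the subsequence has profile $p$. The argument applies to every subsequence, and the proposition follows.
\end{proof}

\begin{thm}\label{thm:converse}
Let $\kappa\in L^1_\loc(\Omega)$, let $U$ be subharmonic in $\Omega$, and let $L_n\to\infty$. On every domain $\Omega'\Subset\Omega$ there is a sequence of $\sigma$-analytic functions with profile $U$ at speed $L_n$.
\end{thm}

\begin{proof}
Replace $\sigma$ by $1$ outside $X=\overline{\Omega'}$, and take $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $X$. Then $\frac1{2\pi}\Delta(\eta U)$ is a compactly supported signed measure $\mu^+-\mu^-$ of total mass zero. Its negative part is supported away from $X$, and its logarithmic potential is $\eta U$. Regular points are dense. So $\mu^+$ and $\mu^-$ are weak limits of counting measures, divided by $L_n$, of equally many zeros and poles as required in Proposition \ref{prop:profile}.
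\end{proof}

\begin{rem}
A symmetric, uniformly elliptic matrix conductivity becomes scalar in isothermal coordinates, which are quasiconformal \cite{ALP}. Theorems \ref{thm:main}--\ref{thm:converse} therefore hold for it, with subharmonicity understood in those coordinates.
\end{rem}

\section{Stability results}\label{sec:stab}

In this section and the next, $\Omega$ is a bounded domain whose boundary consists of finitely many disjoint Lipschitz Jordan curves. We assume that $\kappa\in L^1(\Omega)$, and we extend $\sigma$ by $1$ outside $\Omega$. The set $I\subset\partial\Omega$ is a nonempty finite union of open arcs and whole curves, with disjoint closures, and the arcs have distinct endpoints. Its complement $J=\partial\Omega\setminus I$ is nonempty. As before, $\omega$ is the classical harmonic measure of $I$, and $G(z,\zeta)=-\log|z-\zeta|+O(1)$ is the classical Green function.

Let $\W(\Omega)$ be the real Hilbert space of all $f\in\W_\loc(\Omega)$ with
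\[
\|f\|^2:=\int_\Omega|f|^2+\sigma|\nabla u|^2+\sigma^{-1}|\nabla v|^2<\infty ,
\]
and let $\mathcal S$ be its closed subspace of $\sigma$-analytic functions. We measure Cauchy data by the trace seminorm
\[
\|f\|_I:=\inf\{\|f^0\|:\ f^0\in\W(\Omega),\ f^0=f\text{ near }I\}.
\]
For bounded $\kappa$, it is equivalent to the $H^{1/2}(I)$ norm of the trace of $f$. Since the tangential derivative of $v$ is $\sigma\partial_nu$, this corresponds to the usual norms for the data in \eqref{eq:cauchy}.

The exterior of $\Omega$ is not thin at any boundary point. So a function that is subharmonic near $\zeta\in\partial\Omega$, and is at most $t$ outside $\bar\Omega$, is at most $t$ at $\zeta$. We use this repeatedly.

\begin{lem}\label{lem:boundary}
Let $B$ be a disk centred at $\zeta\in I$ and disjoint from $J$. Let $f_n$ be bounded in $\W(\Omega)$ and $\sigma$-analytic in $\Omega\cap B$, with profile $U$ there at speed $L_n$. If $\|f_n\|_I\le e^{-(\tau+o(1))L_n}$ with $\tau\ge0$, then $\limsup_{z\to\zeta}U(z)\le-\tau$.
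\end{lem}

\begin{proof}
Choose $f_n^0$ equal to $f_n$ near $I$, with $\|f_n^0\|\le e^{-(\tau+o(1))L_n}$. The function
\[
F_n=\chi_\Omega(f_n-f_n^0)+\T(\chi_\Omega Df_n^0)
\]
is $\sigma$-analytic in all of $B$. By \eqref{eq:osc} and Theorem \ref{thm:main}, a subsequence has a profile $U'$.

The difference $F_n-\chi_\Omega f_n$ is $\sigma$-analytic in $B\setminus I$. By Proposition \ref{prop:T} and \eqref{eq:osc}, it is locally uniformly $O(\|f_n^0\|)$ there. Hence $U'\le-\tau$ on $B\setminus\bar\Omega$, and $U\le\max(U',-\tau)$ on $B\cap\Omega$. The first inequality gives $U'(\zeta)\le-\tau$, and the lemma follows from upper semicontinuity.
\end{proof}

For $L\ge0$ and a set $Z=\{z_1,\dots,z_N\}$ of regular points of $\Omega$, possibly empty, define
\[
\mathcal V(z)=\big\{f(z):\ f\in\mathcal S,\ \|f\|\le1,\ \|f\|_I\le e^{-L},\ f|_Z=0\big\}.
\]
Up to a factor of two, this convex symmetric set describes the uncertainty left at $z$ by boundary data of precision $e^{-L}$ and exact values on $Z$.

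\begin{thm}\label{thm:recovery}
Let $\kappa\in L^1(\Omega)$ and $\rho,\delta>0$. There is a number $S_0$ with the following property. If $L+N\ge S_0$, and $z\in\Omega$ is a regular point at distance at least $\rho$ from $Z\cup\partial\Omega$, then
\[
\big\{|w|\le\mathcal E\,e^{-\delta(L+N)}\big\}\subset\mathcal V(z)\subset\big\{|w|\le\mathcal E\,e^{\delta(L+N)}\big\},
\]
where
\[
\mathcal E=\exp\Big(-L\,\omega(z)-\sum_{j=1}^NG(z,z_j)\Big).
\]
\end{thm}

\begin{proof}
It suffices to show that every sequence of configurations $(L_n,Z_n,x_n)$, with evaluation points $x_n$ and $S_n=L_n+N_n\to\infty$, has a subsequence along which the inclusions hold. We may assume that $L_n/S_n\to\tau$, that $x_n\to x\in\Omega$, and that the counting measures of $Z_n$, divided by $S_n$, tend weakly to a measure $\nu$ on $\bar\Omega$. Extend $G(x,\cdot)$ by zero to $\partial\Omega$. Since $x_n$ stays away from $Z_n$,
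\[
S_n^{-1}\log\mathcal E_n\to\mathsf e:=-\tau\omega(x)-\int G(x,\zeta)\,d\nu(\zeta).
\]

\emph{Outer inclusion.} Let $f_n$ satisfy the conditions defining $\mathcal V(x_n)$, and let $U\le0$ be the profile of a subsequence at speed $S_n$. Lemma \ref{lem:boundary} and the extended maximum principle give $U+\tau\omega\le0$. Unless $U\equiv-\infty$, Theorem \ref{thm:main}(ii) shows that the Riesz measure of $U$ is at least $\nu|_\Omega$. The Riesz decomposition then gives $U(x)\le\mathsf e$. By Theorem \ref{thm:main}(i),
\[
\limsup_nS_n^{-1}\log|f_n(x_n)|\le\mathsf e .
\]

\emph{Inner inclusion.} Put $p_\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta)$. The function $-\tau\chi_{\bar I}-p_\nu$ is lower semicontinuous on $\partial\Omega$, and its integral against harmonic measure at $x$ is $\mathsf e-p_\nu(x)$. It is an increasing limit of continuous functions. By the Walsh--Lebesgue theorem \cite{Gamelin}, every continuous function on $\partial\Omega$ is a uniform limit of functions harmonic near $\bar\Omega$. So there is a function $h$, harmonic near $\bar\Omega$, such that $U=p_\nu+h$ satisfies
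\[
U<0\ \text{ on }\bar\Omega,\qquad U<-\tau\ \text{ on }\bar I,\qquad U(x)>\mathsf e-\delta .
\]

Multiply $U$ by a cutoff equal to $1$ near $\bar\Omega$. The product is the logarithmic potential of $\nu$ plus a smooth density supported away from $\bar\Omega$, and the total mass is zero. Apply Propositions \ref{prop:rational} and \ref{prop:profile} with $X=\bar\Omega$. As zeros we take $Z_n$ together with auxiliary points outside $\bar\Omega$. We obtain functions $f_n$ that vanish on $Z_n$, have no other zeros in $\Omega$, and have profile $U$ near $\bar\Omega$.

The real-linear map $f_n(\infty)\mapsto f_n(x_n)$ is injective, hence bijective. So we can choose $f_n(\infty)$ on the unit circle to give $f_n(x_n)$ any prescribed argument.

By Theorem \ref{thm:main}(i) and \eqref{eq:cacc}, $\|f_n\|\le1$ for large $n$. If $\eta$ is a cutoff equal to $1$ near $\bar I$ and supported where $U<-\tau$, the same estimates give $\|f_n\|_I\le\|\eta f_n\|\le e^{-L_n}$ for large $n$. Finally, $S_n^{-1}\log|f_n(x_n)|\to U(x)$ by Theorem \ref{thm:main}(iii). Since the arguments were arbitrary, the inner inclusion follows.
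\end{proof}

Thus the gain from interior data, however many the points and wherever they lie, is to leading order their classical Green potential. For the conductivities considered in \cite{ARRV}, we state the case $N=0$ in terms of \eqref{eq:cauchy}. Here no stream function is required, and $H^{-1/2}(I)$ is the dual of the space of traces supported in $\bar I$.

\begin{cor}\label{cor:cauchy}
Let $\kappa$ be bounded, $z\in\Omega$ and $\delta>0$. There is a constant $C$ such that $|u(z)|\le C\varepsilon^{\omega(z)-\delta}$ for all $\varepsilon\in(0,1]$ and all potentials $u$ with
\[
\|u\|_{H^1(\Omega)}\le1,\qquad\|u\|_{H^{1/2}(I)}+\|\sigma\partial_nu\|_{H^{-1/2}(I)}\le\varepsilon .
\]
No such estimate holds with an exponent greater than $\omega(z)$.
\end{cor}

\begin{proof}
We extend across $I$ as in \cite{ARRV}. Let $B\supset\bar\Omega$ be a disk. Take $u^0\in H^1(\Omega)$ of norm $O(\varepsilon)$ with the same trace as $u$ on $I$. The function $w=\chi_\Omega(u-u^0)$ belongs to $H^1(B\setminus J)$, and $\nabla\cdot(\sigma\nabla w)$ has norm $O(\varepsilon)$ in $H^{-1}(B\setminus J)$. By the Lax--Milgram lemma, $w$ is within $O(\varepsilon)$ in $H^1$ of a potential $\tilde u$ on $B\setminus J$.

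Take any sequence of such potentials with $\varepsilon_n=e^{-L_n}\to0$, and apply Theorem \ref{thm:fields} to $\tilde u_n$. Then $V\le0$ everywhere, and $V\le-1$ outside $\bar\Omega$ and on $I$. Hence $V\le-\omega$ in $\Omega$. By the maximum principle, each component of $\{\omega>\omega(z)-\delta/2\}$ reaches $I$. So $z$ can be joined to an exterior point by a path on which $V\le-\omega(z)+\delta/2$. Summing \eqref{eq:osc} along this path proves the estimate.

For the last assertion, take real parts of the functions given by Theorem \ref{thm:recovery} with $f(z)>0$.
\end{proof}

The next two consequences hold for every integrable $\kappa$.

\begin{cor}[three circles]\label{cor:three}
Let $0<r_1<r<r_2$, $\kappa\in L^1(B(0,r_2))$ and $\alpha=\log(r_2/r)/\log(r_2/r_1)$. For $0<\delta<\alpha$ there is a constant $C$ such that every bounded potential in $B(0,r_2)$ satisfies
\[
\sup_{B(0,r)}|u|\le C\Big(\sup_{B(0,r_1)}|u|\Big)^{\alpha-\delta}\Big(\sup_{B(0,r_2)}|u|\Big)^{1-\alpha+\delta}.
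\]
\end{cor}

\begin{proof}
Otherwise there are $L_n\to\infty$ and potentials $u_n$ whose suprema on the three disks are, in increasing order of radius, at most $e^{-L_n}$, at least $e^{-(\alpha-\delta)L_n}$, and at most $1$. Normalize the stream functions to vanish at a regular point of $B(0,r_1)$. By \eqref{eq:cacc} and \eqref{eq:osc}, a subsequence has a profile $U\le0$ with $U\le-1$ on $B(0,r_1)$. Hadamard's theorem for subharmonic functions gives $U\le-\alpha$ on $\overline{B(0,r)}$. This contradicts Theorem \ref{thm:main}(i).
\end{proof}

\begin{cor}[Carleman estimate]\label{cor:carleman}
Let $\kappa\in L^1(\Omega)$, let $\varphi$ be continuous and subharmonic in $\Omega$, let $K\subset\Omega$ be compact, and let $\delta>0$. There is a constant $C$ such that
\[
\|e^{L\varphi}\sigma^{1/2}\nabla u\|_{L^2}\le Ce^{\delta L}\|e^{L\varphi}\xi\|_{L^2},\qquad L\ge0,
\]
whenever a real $u\in\W(\Omega)$ and a field $\xi\in L^2$ are supported in $K$ and satisfy $\nabla\cdot(\sigma\nabla u)=\nabla\cdot(\sigma^{1/2}\xi)$.
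\end{cor}

\begin{proof}
For bounded $L$ this is the energy inequality. So if the estimate fails, there are $L_n\to\infty$, $u_n$ and $\xi_n$ such that the left side equals $1$ and $\|e^{L_n\varphi}\xi_n\|_{L^2}\le e^{-\delta L_n}$. Construct $V$ as in the first paragraph of the proof of Theorem \ref{thm:fields}. By \eqref{eq:ldp}, the maximum of $V+\varphi$ is $0$, and it is attained on a compact subset of $K$.

Let $a$ be a maximum point, and let $B$ be a disk about $a$ on which $\osc\varphi<\delta/4$. Put $t=-\varphi(a)-\delta/2$. By the Riesz representation theorem, $u_n$ differs in $B$ from a potential by a function of energy at most $\|\xi_n\|^2_{L^2(B)}\le e^{2tL_n}$. Theorem \ref{thm:fields}, applied to these potentials, shows that $\max(V,t)$ is subharmonic in $B$.

The subharmonic function $\max(V,t)+\varphi$ is nonpositive in $B$ and vanishes at $a$. So it vanishes identically, and $V+\varphi=0$ in $B$. The set of maximum points is thus both open and compact, which is impossible.
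\end{proof}

\section{The extremal problem and its rates}\label{sec:bep}

Fix distinct regular points $z_1,\dots,z_N\in\Omega$ and values $w_1,\dots,w_N\in\C$, where $N\ge0$. By Theorem \ref{thm:recovery}, the closed affine space
\[
\mathcal A=\{g\in\mathcal S:\ g(z_j)=w_j,\ j=1,\dots,N\}
\]
is nonempty. For data $f\in\W(\Omega)$, the bounded extremal problem is
\[
E(M)=\inf\{\|g-f\|_I:\ g\in\mathcal A,\ \|g\|\le M\}.
\]
This is the problem of \cite{BLP}, with the $L^2$ norms on $I$ and $J$ replaced by the trace seminorm and the energy norm. For a Lagrange parameter $\lambda>0$, which is $1+\mu$ in the notation of \cite{BLP}, let $g_\lambda$ be the minimizer of $\|g-f\|_I^2+\lambda\|g\|^2$ over $\mathcal A$. Put
\[
e(\lambda)=\|g_\lambda-f\|_I^2,\qquad M_0(\lambda)=\|g_\lambda\| .
\]

We assume that
\begin{equation}\label{eq:data}
f\text{ is bounded, and is $\sigma$-analytic in }\Omega\cap O\text{ for an open set }O\supset\bar I .
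\end{equation}
Write $\Omega_\beta=\{\omega>\beta\}$. We say that the data \emph{continue to level $\beta\in(0,1)$} if some $\sigma$-analytic function on $\Omega_\beta$ equals $f$ near $I$ and takes the value $w_j$ at each $z_j\in\Omega_\beta$. Every component of $\Omega_\beta$ reaches $I$, so the continuation is unique by Lemma \ref{lem:zeros}. Let $\beta_*$ be the infimum of these levels. By \eqref{eq:data}, $0\le\beta_*<1$.

\begin{thm}\label{thm:bep}
Let $\kappa\in L^1(\Omega)$ and assume \eqref{eq:data}. Each of the estimates
\[
e(\lambda)=O(\lambda^{1-\beta}),\qquad M_0^2(\lambda)=O(\lambda^{-\beta}),\qquad E(M)=O\big(M^{-(1-\beta)/\beta}\big),
\]
as $\lambda\to0$ or $M\to\infty$, holds for every $\beta\in(\beta_*,1)$ and fails for every $\beta\in(0,\beta_*)$.
\end{thm}

The third estimate is equivalent to the existence of $g_k\in\mathcal A$, $k=1,2,\dots$, with
\begin{equation}\label{eq:seq}
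\|g_k\|\le Ce^{\beta k},\qquad\|g_k-f\|_I\le Ce^{-(1-\beta)k}.
\end{equation}
We treat it first, and turn to the other two at the end.

\subsection{Approximation implies continuation}

Suppose that $g_k\in\mathcal S$ satisfy \eqref{eq:seq}. Apply Theorem \ref{thm:recovery} with $Z=\emptyset$ to $g_{k+1}-g_k$. For every $\delta>0$, it gives
\begin{equation}\label{eq:telescope}
|g_{k+1}(z)-g_k(z)|\le Ce^{(\beta-\omega(z)+\delta)k},
\end{equation}
locally uniformly in $\Omega$. By this and \eqref{eq:cacc}, $g_k$ converges in $\Omega_\beta$ to a $\sigma$-analytic function.

Next apply Lemma \ref{lem:boundary} to $e^{-\beta k}(g_k-f)$, at speed $k$ and with $\tau=1$. It shows that, near any given point of $I$, a subsequence of $g_k-f$ has a negative profile. So the limit equals $f$ near $I$. If the $g_k$ lie in $\mathcal A$, the data therefore continue to level $\beta$, and $\beta\ge\beta_*$.

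\subsection{Continuation implies approximation}

Let $\beta_*<\beta_1<\beta_2<\beta<1$. We first find $g_k\in\mathcal S$ satisfying \eqref{eq:seq}, without the interpolation conditions. We use duality, as is customary for quantitative Runge theorems \cite{RS}.

\emph{Reduction to a transform.} The continuation to $\Omega_{\beta_1}$ agrees with $f$ at all points of $\Omega_{\beta_1}$ close to $\bar I$. Only the endpoints of $I$ need comment. In a conformal coordinate $w$ on a half-disk at an endpoint, $\omega-\pi^{-1}\arg w$ (or the same expression with $1-\omega$) extends harmonically across the diameter. So $\omega$ increases towards $I$ along small semicircles, and Lemma \ref{lem:zeros} propagates the equality along them.

We thus have a $\sigma$-analytic function $\tilde f$ on $\Omega\cap O_1$, where $O_1$ is the union of $\Omega_{\beta_1}$ and a small open neighbourhood of $\bar I$. Choose $\eta\in C_c^\infty(O_1)$ equal to $1$ near $\overline{\Omega_{\beta_2}}$. Then $\eta\tilde f\in\W(\Omega)$, and it equals $f$ near $I$. The field $\xi_0=\chi_\Omega D(\eta\tilde f)$ is supported in a compact set $K\subset\bar\Omega\setminus\overline{\Omega_{\beta_2}}$. Since $\eta\tilde f-\T\xi_0\in\mathcal S$, it remains to approximate $\T\xi_0$.

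\emph{Duality.} We use the functions $\T\xi+c$, where $c\in\C$ and $\xi$ vanishes on $\Omega$ with $\|\xi\|_{L^2}\le M$. They belong to $\mathcal S$. By the Hahn--Banach theorem, their distance from $\T\xi_0$ in the seminorm $\|\cdot\|_I$ is
\begin{equation}\label{eq:dual}
\sup_\Lambda\Big(\langle\Xi,\xi_0\rangle-M\|\Xi\|_{L^2(\C\setminus\Omega)}\Big).
\end{equation}
Here $\Lambda$ runs over the real-linear functionals on $\W(\Omega)$ that vanish on constants and satisfy $|\Lambda(g)|\le\|g\|_I$. The field $\Xi\in L^2(\C;\R^2)$ is defined by $\langle\Xi,\xi\rangle=\Lambda(\T\xi)$, so that $\|\Xi\|_{L^2}\le C$.

We claim that on each disk $B$ with $\bar B\cap\bar I=\emptyset$, we have $\Xi=\sigma^{1/2}\nabla^\perp u^*$ for a potential $u^*$. Let $\xi\in L^2(B;\R^2)$ be orthogonal to $\sigma^{1/2}\nabla^\perp C^\infty(\bar B)$, and extend it by zero. Then $\xi\in\mathcal H^\perp$, so $\T\xi=iv$ with $v$ constant outside $B$. Hence $\langle\Xi,\xi\rangle=0$. This shows that $\Xi=\sigma^{1/2}\nabla^\perp u^*$ on $B$, with $u^*\in\W_\loc(B)$. For real $\phi\in C_c^\infty(B)$ we also have $\langle\Xi,D\phi\rangle=\Lambda(\phi)=0$, so $u^*$ is a potential.

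\emph{Propagation of smallness.} All square-integrable fields of this local form satisfy
\begin{equation}\label{eq:interp}
\|\Xi\|_{L^2(K)}\le C\,\|\Xi\|_{L^2(\C\setminus\Omega)}^{1-\beta}\,\|\Xi\|_{L^2(\C)}^{\beta}.
\end{equation}
Otherwise there are such fields $\Xi_n$ of norm one, and $L_n\to\infty$, with
\[
\|\Xi_n\|_{L^2(\C\setminus\Omega)}\le e^{-L_n},\qquad\|\Xi_n\|_{L^2(K)}\ge e^{-(1-\beta)L_n}.
\]
Apply Theorem \ref{thm:fields} on the components of $\C\setminus\bar I$. We get $V\le0$, and $V\le-1$ outside $\bar\Omega$, hence also on $J\setminus\bar I$. Therefore $V\le-(1-\omega)$ in $\Omega$, and $V\le-(1-\beta_2)$ on $K$. This contradicts \eqref{eq:ldp}.

By \eqref{eq:interp}, the quantity \eqref{eq:dual} is at most
\[
\sup_{t\ge0}\,(Ct^{1-\beta}-Mt)\le C'M^{-(1-\beta)/\beta}.
\]
The constant $c$ in a nearly best approximant is $O(M)$, because $\|\cdot\|_I$ is a norm on the constants by the trace inequality for $W^{1,1}$. Taking $M=e^{\beta k}$, we obtain $g_k\in\mathcal S$ with \eqref{eq:seq}.

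\subsection{Interpolation conditions and the Lagrange parameter}

For these $g_k$ and every $\delta>0$, we have
\[
|g_k(z_j)-w_j|\le Ce^{(\beta-\omega(z_j)+\delta)k}.
\]
If $z_j\in\Omega_\beta$, this follows by summing \eqref{eq:telescope} from $k$ to $\infty$ with small $\delta$, since the limit is the continuation of the data. If $z_j\notin\Omega_\beta$, it follows by summing from $1$ to $k$.

Now use the inner inclusion of Theorem \ref{thm:recovery} at $z_j$, with $L=k$ and $Z=\{z_i:i\ne j\}$. For large $k$, it provides $h_{j,k}\in\mathcal S$ that equals $w_j-g_k(z_j)$ at $z_j$, vanishes at the other $z_i$, and satisfies
\[
\|h_{j,k}\|\le Ce^{(\beta+2\delta)k},\qquad\|h_{j,k}\|_I\le Ce^{-(1-\beta-2\delta)k}.
\]
The functions $g_k+\sum_jh_{j,k}$ lie in $\mathcal A$ and satisfy \eqref{eq:seq} with $\beta+2\delta$ in place of $\beta$. Since $\beta>\beta_*$ and $\delta>0$ were arbitrary, the assertions about $E(M)$ are proved.

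Finally, let $P(\lambda)=e(\lambda)+\lambda M_0^2(\lambda)$ be the minimum of the Lagrangian. Taking $\lambda=e^{-2k}$ shows that \eqref{eq:seq} can be satisfied in $\mathcal A$ if and only if $P(\lambda)=O(\lambda^{1-\beta})$. In particular, $P(0+)=0$. The function $P$ is concave, and almost everywhere
\[
P'(\lambda)=M_0^2(\lambda),\qquad\big(P(\lambda)/\lambda\big)'=-e(\lambda)/\lambda^2 .
\]
Integrate the first identity over $(0,\lambda)$ and the second over $(\lambda,1)$. For $0<\beta<1$, this shows that each of the first two estimates of the theorem implies $P(\lambda)=O(\lambda^{1-\beta})$. The converse implications are immediate. This completes the proof of Theorem \ref{thm:bep}. \qed

\begin{rem}
The theorem describes exactly how a fixed set of interior values affects the exponents. Let $\beta_0$ be the level obtained without interpolation conditions. Then $\beta_*$ is the maximum of $\beta_0$ and of the numbers $\omega(z_j)$, taken over those $z_j\in\Omega_{\beta_0}$ where $w_j$ differs from the continuation of $f$. So a consistent value leaves the exponents unchanged. An inconsistent one acts like a singularity of $f$ at that point, and is the more costly the larger $\omega(z_j)$ is.
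\end{rem}

\section{Illustrations of sharpness}\label{sec:ex}

We first show that the subexponential loss cannot be replaced by any fixed smaller one.

\begin{prop}\label{prop:loss}
Let $r_1,r,r_2,\alpha$ be as in Corollary \ref{cor:three}, and let $R(L)=o(L)$ as $L\to\infty$. There is a radial conductivity with values in $\{1,4\}$, together with potentials $u_k$ and numbers $L_k\to\infty$, such that
\[
\sup_{B(0,r_2)}|u_k|=1,\qquad\sup_{B(0,r_1)}|u_k|=e^{-L_k},\qquad\sup_{B(0,r)}|u_k|\ge k\,e^{-\alpha L_k+R(L_k)} .
\]
\end{prop}

\begin{proof}
Write $z=e^{t+i\vartheta}$, and let $t_1<t_0<t_2$ be the logarithms of $r_1<r<r_2$. Choose disjoint intervals $A_k\subset(t_1,t_0)$ of lengths $d_k>0$. Put $\sigma=1$ outside their union. On $A_k$, let $\sigma$ alternate between $1$ and $4$ on an even number of equal pieces, whose length will be chosen below.

Let $\phi$ solve $(\sigma\phi')'=n^2\sigma\phi$ with $\phi=e^{nt}$ for $t\le t_1$. Then $\phi(t)\cos n\vartheta$ is a potential. The function $y=\sigma\phi'/(n\phi)$ satisfies $y'=n(\sigma-y^2/\sigma)$. Hence $1\le y\le4$ and $|y'|\le15n$, and
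\[
\big(\log(\phi^2y)\big)'=n\,(y/\sigma+\sigma/y)\ge2n .
\]
For a fixed $y$, the mean of $y/\sigma+\sigma/y$ over the two values of $\sigma$ is $5y/8+5/(2y)\ge5/2$. So if the pieces of $A_k$ are shorter than $c/n$, for a small absolute constant $c$, the mean over $A_k$ is at least $9/4$. It follows that
\[
\phi(t_0)\ge\tfrac12\,\phi(t_1)\,e^{n(t_0-t_1)+nd_k/8}.
\]
Since $\sigma=1$ beyond $t_0$, we also have $\phi(t_2)\le4\phi(t_0)e^{n(t_2-t_0)}$. Therefore
\[
\phi(t_0)\ge\tfrac14\,e^{\alpha nd_k/8}\,\phi(t_1)^\alpha\phi(t_2)^{1-\alpha}.
\]

Whatever the pieces are, the number $L=\log(\phi(t_2)/\phi(t_1))$ lies between $n(t_2-t_1)/4$ and $4n(t_2-t_1)$. Choose $n=n_k\ge k$ so large that $\alpha n_kd_k/8\ge R(L)+\log4k$ throughout this range. Then choose the pieces of $A_k$ shorter than $c/n_k$. Dividing the potentials by $\phi(t_2)$ gives the result.
\end{proof}

Using one fixed interval with finer and finer pieces, the same computation shows that, for small $\delta$, the constant in Corollary \ref{cor:three} cannot depend on $\sigma$ through its upper and lower bounds alone.

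Next, neither integrability assumption can be weakened to $L^p$ for all $p<1$, since even unique continuation then fails. Write $z=x+iy$.

For $\sigma=|x|$, logarithmic cutoffs in $x$ show that $u=y\,\chi_{\{x>0\}}$ is locally a limit of smooth functions in the energy norm, with limiting gradient $(0,\chi_{\{x>0\}})$. It solves the equation weakly and vanishes on a half-plane.

For $\sigma=1/|x|$, take $u=\max(x,0)^2$. A test function $\phi$ of finite energy must vanish on the line $x=0$. So $\int\sigma\nabla u\cdot\nabla\phi=2\int_{x>0}\partial_x\phi=0$, and $u$ minimizes the energy under such perturbations. It too vanishes on a half-plane.

\section{Conclusions}\label{sec:concl}

At exponential scale, variational solutions of the planar conductivity equation obey classical potential theory as soon as $\sigma$ and $1/\sigma$ are integrable. For the Cauchy problem with pointwise data, the leading term of the optimal interior error can be computed from the geometry alone. This holds on annular and other finitely connected domains, for any number of points away from the point of evaluation. The accessible arc and the measurement points can therefore be chosen, to leading order, without knowing the conductivity. For data satisfying \eqref{eq:data}, the blow-up exponent of the extremal problem equals the level of harmonic measure at which the data first fail to continue.

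Two questions remain open. Our constants come from compactness, and Proposition \ref{prop:loss} shows that no general remainder estimate exists. It would be useful to find the sharp remainder for conductivities of bounded variation or of a given fractional smoothness. Also, we have not treated the logarithmic regime, which concerns data with no continuation and recovery up to the inaccessible boundary. There the relevant scales shrink towards $\partial\Omega$, and we do not expect the answer to be independent of $\sigma$.

\end{document}
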